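# Can Labels Alone Audit Support in Frozen Representations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang and Zhou recommend trusting a label-only residual edit when every class–environment cell is well populated. Counting those cells requires the environment labels that their setting lacks. We ask whether the residual covariances behind the edit already determine the cell proportions. Consider $K$ classes and $m$ hidden environments that act by additive offsets, under noise of unknown law and unknown class-independent covariance. A generic class–environment table is determined up to finitely many candidates when

$$(K-3)(m-2)\ge 4.$$

The threshold is sharp: below it, for overlapping environments, even the full law of features and labels leaves the smallest cell undetermined on an interval. Where the inequality holds, the table is unique up to relabeling, except possibly for nine pairs $(K,m)$. For $K\ge4$ and $m\ge12$, three linear systems and one eigendecomposition recover it. No cluster structure is needed, and every class may be exactly Gaussian.

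## 1 Introduction

A frozen representation is often supplied with task labels and nothing else. For this setting, Xiang and Zhou [2026] propose dual-moment decomposition (DMD). Its first stage protects a subspace found from class means. Its second stage deletes residual directions along which the class covariances differ.

Their rule for trusting the second stage depends on *support quality*, the size of the smallest class–environment cell. They compute it from environment annotations and accordingly treat it as a benchmark diagnostic. We ask whether it is observable without annotations.

Three obstacles stand in the way. Class means say nothing about the environment mixture, since each class has its own unknown offset. Higher moments are unconstrained, since the noise law may change with the class. Each covariance is masked by an unknown noise covariance. What remains is the family of covariance differences, from which DMD extracts only a subspace.

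These differences carry more than a subspace, because the covariance of a categorical variable is quadratic in its probabilities. The classes are therefore points on a curved variety whose position is unknown. With enough points, the variety can be located and the probabilities read off.

We make three contributions. First, we determine exactly how many classes and environments this takes. Three classes never suffice, and neither do two environments, but four classes suffice for any number of environments from six onward. Second, we prove uniqueness outside nine cases and give a recovery procedure based on linear algebra. Third, we derive a testable rank constraint and show that identified support is estimable at the parametric rate.

## 2 Observable support in the label-only regime

Let $X\in\mathbb R^p$ and $Y\in[K]$, with $\pi_y=P(Y=y)>0$ and $\Sigma_y=\operatorname{Cov}(X\mid Y=y)\succ0$. Let $U$ be a protected subspace determined by $P_{X,Y}$, such as the first-stage subspace of DMD. Write $\Pi$ for the projector onto $U^\perp$, and set

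$$\Sigma_{y,\perp}=\Pi\Sigma_y\Pi,\qquad \bar\Sigma_\perp=\sum_y\pi_y\Sigma_{y,\perp},\qquad T_\perp=\sum_y\pi_y(\Sigma_{y,\perp}-\bar\Sigma_\perp)^2.$$

An *explanation with $m$ environments* is a joint law of $(X,Y,E)$, with $E\in[m]$ and the given marginal $P_{X,Y}$, such that

$$X=\mu_Y+v_E+\varepsilon,\qquad \mathbb E[\varepsilon\mid Y,E]=0,\qquad \Pi\operatorname{Cov}(\varepsilon\mid Y=y)\Pi=\Omega\ \text{ for all }y. \tag{1}$$

The vectors $\mu_y,v_e$ and the matrix $\Omega$ are unknown. The *table* and the *support* of an explanation are

$$\alpha_{ye}=P(E=e\mid Y=y),\qquad s=\min_{y,e}\pi_y\alpha_{ye}.$$

Thus $s$ is the large-sample limit of support quality divided by sample size.

Put $\nu_e=\Pi v_e$, $N=(\nu_1,\dots,\nu_m)$ and $b_y=N\alpha_y$, where $\alpha_y$ is row $y$ of the table. With $\Gamma(z)=\operatorname{diag}(z)-zz^\top$, the law of total covariance gives

$$\Sigma_{y,\perp}-\Sigma_{1,\perp}=N\big(\Gamma(\alpha_y)-\Gamma(\alpha_1)\big)N^\top. \tag{2}$$

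This is the residual model of Xiang and Zhou with the categorical background $VB=\nu_E-b_Y$. We do not need their assumption that the protected coordinates are label-sufficient.

An explanation is *regular* if $\nu_1,\dots,\nu_m$ are affinely independent. It has *overlap* if, for some $c>0$, $P(E=e\mid X,Y)\ge c$ almost surely for all $e$. A statement holds for *generic* tables if it holds outside a proper algebraic subset that depends only on $(K,m)$. That subset has Lebesgue measure zero.

**Theorem 1 (Support threshold).** *Let $K,m\ge2$. Suppose $P_{X,Y}$ has a regular explanation with $m$ environments and a generic table.*

*(a) The rank of $T_\perp$ is $m-1$, and no explanation has fewer than $m$ environments.*

*(b) If $(K-3)(m-2)\ge4$, only finitely many tables occur among the explanations with $m$ environments.*

*(c) If $(K-3)(m-2)<4$ and the given explanation has overlap, then for some $\delta>0$ every value in $[s-\delta,s]$ is the support of a regular explanation of the same law with $m$ environments.*

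Part (b) uses only the covariance differences, whereas part (c) holds the entire observable law fixed. Under overlap, no other statistic can therefore improve the threshold.

The inequality comes from a parameter count. To prove that the count is exact, we turn the linearization of (2) into a rigidity problem for the columns of the table. We solve it for $(K,m)=(7,3),(5,4),(4,6)$ and then add rows and columns. All proofs are in Appendix A.

**Theorem 2 (Uniqueness).** *In the setting of Theorem 1(b), suppose that*

$$(K,m)\notin\{(7,3),(5,4),(5,5)\}\cup\{(4,6),\dots,(4,11)\}.$$

*Then all explanations with $m$ environments have the same table up to a permutation of the environments. After that permutation, their offsets $\nu_e$ agree up to a common translation and a global sign.*

In these cases labels alone identify the support. They also identify the mutual information $I(Y;E)$, which measures the strength of the spurious association.

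## 3 Recovering the table from four classes

Fix a regular explanation with $K\ge4$ and put $q=m-1$. We work in the span of the differences $\nu_e-\nu_f$, identified with $\mathbb R^q$, and translate the offsets into it. For generic tables this space is the observable range of $T_\perp$.

**Theorem 3 (Rank-four signature).** *Let $C_j=\Sigma_{j,\perp}-\Sigma_{4,\perp}$ for $j=1,2,3$. For every table such that $C_1$ is invertible on $\mathbb R^q$,*

$$\operatorname{rank}\big(C_2C_1^{-1}C_3-C_3C_1^{-1}C_2\big)\le4.$$

For three generic symmetric matrices this rank is $2\lfloor q/2\rfloor$. When $q\ge6$, the bound is thus a restriction that can be checked before fitting anything.

The kernel responsible for this bound also reveals the table. Let $H=\{x\in\mathbb R^4:\sum_yx_y=0\}$. Let $h_{kl}\in H$ have entry $1$ at $k$, entry $-1$ at $l$, and zeros elsewhere. For $x,x'\in H$ and a linear map $\xi:H\to\mathbb R^q$, define

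$$\Delta(x)=\sum_{y\le4}x_y\Sigma_{y,\perp},\qquad (\mathcal B\xi)(x,x')=\Delta(x)\xi(x')-\Delta(x')\xi(x).$$

The recovery procedure has five steps.

1. Compute $\ker\mathcal B$.
2. Find $c_1,\dots,c_4\in\mathbb R^q$, not all equal, such that
$$(c_i-c_j)^\top\xi(h_{kl})=0\quad\text{for all }\xi\in\ker\mathcal B\text{ and }\{i,j,k,l\}=[4]. \tag{3}$$
3. Solve $(\mathcal B\zeta)(x,x')=(x_1x_2'-x_2x_1')(c_1-c_2)$ for $\zeta$. Set
$$\hat b_y=c_y\Big/\sqrt{-(c_1-c_3)^\top\zeta(h_{24})}.$$
4. Form
$$M(x)=\begin{pmatrix}0&0\\0&\Delta(x)\end{pmatrix}+\sum_{y\le4}x_y\binom{1}{\hat b_y}\binom{1}{\hat b_y}^{\!\top}.$$
Scale the eigenvectors of $M(h_{12})M(h_{13})^{-1}$ to have the form $(1,\hat\nu_e)$.
5. Take $\hat\alpha_1$ to be the barycentric coordinates of $\hat b_1$ with respect to the $\hat\nu_e$. Obtain each $\Gamma(\hat\alpha_y)$ from (2). Recover $\hat\alpha_y$ from its unit sum and the ratios
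$$z_f/z_e=\Gamma(z)_{fh}/\Gamma(z)_{eh},\qquad h\notin\{e,f\}. \tag{4}$$

**Theorem 4 (Closed-form recovery).** *For $K\ge4$, $m\ge12$ and a generic table, every step is well defined. Up to a permutation of the environments, the procedure returns the table exactly, and the offsets up to translation and sign.*

Steps 1–3 are the essential ones. They use covariances to recover the environment contribution $b_y$ to each class mean. Step 4 is then a standard simultaneous diagonalization.

## 4 Estimation and trust

Let $\widehat\Sigma_{y,\perp}$ be any estimates, and put $\epsilon=\max_y\|\widehat\Sigma_{y,\perp}-\Sigma_{y,\perp}\|_{\rm op}$. Center the offsets so that $N\mathbf 1=0$, and fix $R\ge\|N\|_{\rm op}$. Let $(\hat\alpha,\hat N)$ minimize

$$\max_y\big\|\widehat\Sigma_{y,\perp}-\widehat\Sigma_{1,\perp}-N'\big(\Gamma(\alpha'_y)-\Gamma(\alpha'_1)\big)N'^\top\big\|_{\rm op}$$

over row-stochastic $K\times m$ tables $\alpha'$ and matrices $N'$ with $N'\mathbf 1=0$ and $\|N'\|_{\rm op}\le R$.

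**Theorem 5 (Perturbation of the table).** *Under the hypotheses of Theorem 2, there is $\kappa=\kappa(\alpha,N,R)<\infty$ such that, for all estimates,*

$$\min_{\sigma}\max_{y,e}|\hat\alpha_{y\sigma(e)}-\alpha_{ye}|\le\kappa\epsilon,$$

*where $\sigma$ ranges over permutations of $[m]$.*

With finite fourth moments and a first-stage eigengap, the DMD covariance estimates from $n$ samples have $\epsilon=O_P(n^{-1/2})$. Hence $\min_{y,e}\hat\pi_y\hat\alpha_{ye}$ estimates $s$ at that rate. Because the bound is deterministic, it also covers small violations of (2).

## 5 Examples

### 5.1 Support without clusters

**Proposition 6 (Gaussian classes).** *Fix a positive table, offsets $\nu_e\in U^\perp$ and means $\theta_y\in U$. If the smallest eigenvalue of $\Omega_0$ is large enough, then the law*

$$X\mid Y=y\ \sim\ \mathcal N\big(\theta_y,\ \Omega_0+N\Gamma(\alpha_y)N^\top\big)$$

*has an explanation with overlap, this table and these offsets.*

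Theorem 2 can therefore identify the table when no class contains a visible cluster. The proposition applies to $N$ and $-N$ with the same law, so the sign ambiguity cannot be removed.

### 5.2 The two sides of the threshold

For two environments, write $\alpha_y=(\frac12+t_y,\frac12-t_y)$. Beyond the direction of $\nu_1-\nu_2$, equation (2) records only $\|\nu_1-\nu_2\|^2(t_y^2-t_1^2)$. Thus $t=(0,0.05)$ at separation $9$ and $t=(0,0.45)$ at separation $1$ give the same differences. By Proposition 6, a single Gaussian law is compatible with both a 45% minority and a 5% minority.

Among the benchmarks of Xiang and Zhou, the binary CelebA and Waterbirds tasks lie below the threshold. PACS, with seven classes and four domains, lies in the range of Theorem 2. This comparison concerns only the counts. We report no experiments, and their broad residual spectra suggest that (1) is at best an approximation for those features.

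## 6 Discussion

These results are consistent with the non-identifiability theorem of Xiang and Zhou. That theorem concerns the role of a statistic of $X$ among all label-valid decompositions. We identify an aggregate table within an additive model, without assigning examples to environments.

Several limitations remain. We have not settled uniqueness for the nine pairs excluded from Theorem 2, where we prove only finiteness. The constant in Theorem 5 is not explicit and is not uniform near exceptional tables. For instance, if $E$ is independent of $Y$, then $T_\perp=0$. The theorems compare explanations with the minimal number of environments, since an environment can always be split at random. Finally, they do not cover affinely dependent offsets, or residual noise whose covariance varies with the class.

## 7 Related work

Environment inference methods construct partitions from trained predictors or by clustering [Sohoni et al., 2020, Creager et al., 2021, Pezeshki et al., 2023]. Lin et al. [2022] show that learning invariance without a partition is impossible in general. Our target is the table, for which we obtain an exact boundary.

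Mixture proportions are known to be identifiable under independent views [Allman et al., 2009], irreducible shared components [Katz-Samuels et al., 2019], marginal independence [Kanamori et al., 2026], or serial dependence with a common noise law [Gassiat and Rousseau, 2016]. None of these is assumed here. The closest classification in spirit is that of Agostini et al. [2021], who study identifiability of homoscedastic Gaussian mixtures from higher moments.

Pfister et al. [2019] also use covariance differences to cancel unknown noise. Their differences are simultaneously diagonalizable, while ours generally are not. Uniqueness theorems for tensor decompositions do not apply directly either: translating the offsets changes the rank-one terms $\nu_e\nu_e^\top$ and $b_yb_y^\top$ but preserves (2).

Several of our tools are borrowed. The commutator is that of Strassen [1983]. The map $\mathcal B$ is a Koszul flattening, and kernels of such maps are used for decomposition by Oeding and Ottaviani [2013]. Step 4 is Jennrich's method [Leurgans et al., 1993]. The Jacobian argument follows the pattern of generic rigidity [Asimow and Roth, 1978]. Passing from finiteness to uniqueness with one more generic observation is a standard device [Breiding et al., 2023]. So is bounded tilting of latent-class probabilities; see Kurbucz [2026] for a recent use.

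## 8 Conclusion

For additive environments, the residual covariances of DMD can reveal the support on which its trust rule depends. They generically reduce the table to a finite list when $(K-3)(m-2)\ge4$, and to a single table in all but at most nine such cases. Below the threshold, no label-only procedure can determine the support of overlapping environments without further assumptions.

## A Additional theory and proofs

### A.1 The moment map

Let $\mathcal A$ be the complex affine space of $K\times m$ matrices with unit row sums. We call all its elements tables. Positive real tables are Zariski dense in $\mathcal A$, so generic statements over $\mathcal A$ apply to them. Generic tables have no zero entry.

Let $L=\{z\in\mathbb C^m:\sum_ez_e=0\}$, which has dimension $q=m-1$. Let $\mathcal S$ be the space of symmetric $m\times m$ matrices with zero row sums. The group $GL(L)$ acts on $\mathcal S$ by $S\mapsto gSg^\top$, using any extension of $g$ to $\mathbb C^m$. Put $D_y=\Gamma(\alpha_y)-\Gamma(\alpha_1)$ and define

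$$\Phi:\mathcal A\times GL(L)\to\mathcal S^{K-1},\qquad \Phi(\alpha,g)=(gD_yg^\top)_{y=2}^K.$$

The *fiber of $\alpha$* is $\Phi^{-1}(\Phi(\alpha,I))$.

**Lemma 7.** *Generically $D_2$ has rank $q$. If $K\ge3$, there is generically a basis of $L$ in which $D_2=I$ and $D_3$ is diagonal with distinct entries.*

*Proof.* Use the first $q$ coordinates on $L$, and take $\alpha_{1e}=0$, $\alpha_{2e}=t$, $\alpha_{3e}=te$ for $e\le q$. Then $D_2=tI+O(t^2)$ and $D_3=t\operatorname{diag}(1,\dots,q)+O(t^2)$. For small $t\ne0$, and hence generically, $D_2$ is invertible and the pencil has distinct eigenvalues. A symmetric pencil of this kind is diagonalizable by congruence. □

Suppose a real pair $(\alpha',N')$ with $m$ columns gives the same differences (2) as a regular explanation with generic table. By Lemma 7, $ND_2N^\top$ has range $N(L)$, of dimension $q$. Therefore $N'(L)=N(L)$, so $N'=Ng$ on $L$ for a unique $g\in GL(L)$. The pair $(\alpha',g)$ lies in the fiber of $\alpha$. For the positive results it thus suffices to study fibers.

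**Lemma 8.** *Suppose $d\Phi$ is injective somewhere, and let $Z\subsetneq\mathcal A$ be algebraic. Then the fiber of a generic table is finite and contains no pair with table in $Z$.*

*Proof.* By equivariance, injectivity of $d\Phi$ depends only on the table. Enlarge $Z$ to contain the tables where it fails. The image of $\Phi$ has the dimension of its domain, while the closure of $\Phi(Z\times GL(L))$ has smaller dimension. The preimage of that closure is invariant, so it equals $Z'\times GL(L)$ for a proper algebraic set $Z'$. For $\alpha\notin Z'$, the fiber avoids $Z\times GL(L)$. It is then an algebraic set of isolated points, hence finite. □

### A.2 Rigid tables

Write $a_e\in\mathbb C^K$ for column $e$. Products, quotients and powers of vectors are entrywise. A *motion* is a family $d_1,\dots,d_m\in\mathbb C^K$ such that

$$\sum_ed_e\in\operatorname{span}(\mathbf 1),\qquad d_ea_f+a_ed_f\in\operatorname{span}(\mathbf 1,a_e,a_f)\quad(e\ne f). \tag{5}$$

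Adding a constant vector to any $d_e$ preserves (5). A table is *rigid* if each triple $\mathbf 1,a_e,a_f$ is linearly independent and every motion consists of constant vectors. Multiplying the whole table by a nonzero scalar does not affect this property.

Normalize motions to vanish in one row, and treat the coefficients in the spans as further unknowns. Rigidity then says that a homogeneous linear system, polynomial in the table, has only the zero solution. It is therefore a Zariski-open condition.

**Lemma 9.** *If $\alpha$ is rigid, then $d\Phi$ is injective at $(\alpha,I)$.*

*Proof.* Write a tangent vector as $(\dot\alpha,A)$. Here $A$ is an $m\times m$ matrix with zero column sums, defined up to adding $u\mathbf 1^\top$ with $u\in L$. With $\Gamma_y=\Gamma(\alpha_y)$, the vector lies in the kernel exactly when

$$\dot\Gamma_y+A\Gamma_y+\Gamma_yA^\top=S\quad\text{for all }y \tag{6}$$

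for some $S\in\mathcal S$. Put $d_e(y)=\dot\alpha_{ye}+(A\alpha_y)_e$, so that $\sum_ed_e=0$. For $e\ne f$, entry $(e,f)$ of (6) reads

$$d_ea_f+a_ed_f=A_{ef}a_f+A_{fe}a_e-S_{ef}\mathbf 1.$$

Rigidity gives $d_e=u_e\mathbf 1$ with $u\in L$. Replacing $A$ by $A-u\mathbf 1^\top$ makes $d=0$. Independence then gives $A_{ef}=0$ for $e\ne f$, and the column sums give $A=0$. Hence $\dot\alpha=0$. □

**Lemma 10.** *Rigid tables exist whenever $K,m\ge2$ and $(K-3)(m-2)\ge4$.*

*Proof.* We give three base cases and two extension steps.

*The case $(7,3)$.* Take seven generic rows, for which the independence condition holds. Normalize a motion so that $\sum_ed_e=0$. For $\{e,f,h\}=[3]$, condition (5) provides a linear form $\lambda_h$ such that $d_ez_f+z_ed_f=\lambda_h(z)$ at each row $z$. Put $P_h=z_h(z_e+z_f-z_h)$. The identity

$$\sum_hP_h\,(d_ez_f+z_ed_f)=2z_1z_2z_3(d_1+d_2+d_3)$$

shows that the cubic $\sum_hP_h\lambda_h$ vanishes at all seven rows.

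The $P_h$ are linearly independent and vanish at $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. In coordinates $w$ with respect to these three vectors, they span the same space as $w_1w_2,w_1w_3,w_2w_3$. Hence the map $(\lambda_h)\mapsto\sum_hP_h\lambda_h$ has a seven-dimensional image and a two-dimensional kernel. Vanishing at seven generic rows forces the cubic to be zero.

By the identity, the kernel consists of the forms $\lambda_h=u_ez_f+z_eu_f$ with $u\in L$. Subtracting the constants $u_e$ from the motion leaves $d_e/z_e+d_f/z_f=0$ for all three pairs. Thus $d=0$.

*The case $(5,4)$.* Take the first four rows to be $\mathbf 1\mathbf 1^\top+4I$ and the fifth to be $(2,2,2,2)$. The independence condition holds. Normalize $d_e(5)=0$, and put $F_{ye}=d_e(y)$ for $y\le4$. The matrix $F$ has zero row sums. Let $\gamma_e$ be its column sums, so that $\sum_e\gamma_e=0$.

For $\{e,f,k,l\}=[4]$, the functionals $w(k)-w(l)$ and $\sum_{y\le4}w(y)-4w(5)$ annihilate $\mathbf 1,a_e,a_f$. Applying them to (5) and using the zero row sums gives

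$$F_{kk}+F_{kl}=F_{ll}+F_{lk},\qquad \gamma_e+\gamma_f+4(F_{ef}+F_{fe})=0.$$

Summing the first relation over $l$ gives $4F_{kk}=\operatorname{tr}F+\gamma_k$. Summing the second over $f\ne e$ gives $3\gamma_e=4F_{ee}$. It follows that $\operatorname{tr}F=0$, and then that $\gamma_e=F_{ee}=0$. The two relations now make $F$ both symmetric and antisymmetric, so $F=0$.

*The case $(4,6)$.* Take

$$\begin{pmatrix}1&0&3&2&0&0\\3&1&0&0&2&0\\0&3&1&0&0&2\\0&0&0&2&2&2\end{pmatrix},$$

with columns $P_1,P_2,P_3,R_1,R_2,R_3$. The independence condition holds by inspection. Denote the corresponding motion vectors by $p_i,r_i$, normalized to vanish in row 4. The indices $i\pm1$ are taken modulo 3.

The vectors $\mathbf 1,P_i,R_{i-1}$ each have equal entries in rows $i-1$ and 4. Hence (5) gives $p_i(i-1)=0$. For columns $a,a'$ supported on $\{y,j\}$ and $\{y,k\}$ with $j\ne k$, condition (5) reads

$$\frac{d(y)-d(k)}{a(y)}+\frac{d'(y)-d'(j)}{a'(y)}=0.$$

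Put $s_i=p_i(i)$ and $t_i=r_i(i)$. The pairs $(P_i,P_{i-1})$, $(P_i,R_i)$ and $(P_{i-1},R_i)$ give

$$p_{i-1}(i)=-3s_i,\qquad r_i(i+1)=t_i+2s_i,\qquad r_i(i-1)=t_i-2s_i.$$

The pair $(R_i,R_{i+1})$ gives $t_i+t_{i+1}+2s_i-2s_{i+1}=0$, so $\sum_it_i=0$. The motion sums to zero in row $i$, which now says $s_{i-1}=s_i+s_{i+1}$. These three equations force every $s_i=0$. Then $t_i+t_{i+1}=0$ forces every $t_i=0$.

*Adding a row when $m\ge3$.* Append a row $z$ with unit sum and no zero entry to a rigid table. After subtracting constants, a motion vanishes on the old rows. By independence on those rows, all coefficients in (5) vanish. On the new row, $d_e/z_e+d_f/z_f=0$ for all pairs, so the motion vanishes there too.

*Adding a column when $K,m\ge4$.* Take a generic rigid table and a generic vector $a$. Replace $a_m$ by $a_m-ta$ and append the column $ta$. Write the new motion vector as $td$, and divide the conditions for pairs $(e,m+1)$ by $t$. After rescaling the unknown coefficients, the linear system is polynomial in $t$. It suffices to show that it has only the zero normalized solution at $t=0$.

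At $t=0$, rigidity makes $d_1,\dots,d_m$ constant. The new conditions become $a_ed\in\operatorname{span}(\mathbf 1,a_e,a)$, and each of these triples is independent. In particular,

$$d\in\bigcap_{e=1}^3\operatorname{span}(\mathbf 1,\ 1/a_e,\ a/a_e).$$

Since $m\ge4$, the vectors $a_1,a_2,a_3,a$ vary freely. Choose $a=z$ and $a_e=z^{-e}$, where $z$ has distinct positive entries. The three spaces become $\operatorname{span}(\mathbf 1,z^e,z^{e+1})$. Any four distinct powers of $z$ are independent, so these spaces are three-dimensional and meet only in the constants. The same then holds generically, and $d$ is constant.

Every pair in the lemma is reached from a base case by these two steps. □

### A.3 Proof of Theorem 1

The range of $T_\perp$ is the sum of the ranges of the differences (2). An explanation with $m'$ environments bounds its dimension by $m'-1$, and Lemma 7 gives equality for the given explanation. This proves (a). Lemmas 8–10 prove (b).

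For (c), first let $K\ge3$. The dimension of the domain of $\Phi$ exceeds that of its target by

$$Kq+q^2-(K-1)\frac{q(q+1)}2=\frac q2\big[4-(K-3)(m-2)\big]>0.$$

So $d\Phi$ has a nonzero kernel. A kernel vector with $\dot\alpha=0$ satisfies $AD_y+D_yA^\top=0$ for $y=2,3$. In the basis of Lemma 7, $A$ is then antisymmetric and commutes with a diagonal matrix having distinct entries. Thus $A=0$. At a generic table, some kernel vector therefore moves some entry $\alpha_{ye}$.

Let $r$ be the maximal rank of $d\Phi$. We have shown that $d(\Phi,\alpha_{ye})$ has maximal rank $r+1$ for some cell $(y,e)$. Equation (6) is symmetric under permutations of classes and of environments, so the same holds for every cell.

At a generic real table, all these ranks are maximal. By the constant-rank theorem, for each cell there is a smooth real curve in the fiber through $(\alpha,I)$ along which that entry strictly decreases. For $K=2$, obtain such a curve by appending a generic third row and then discarding it. Choose a cell that attains $s$. By continuity, the supports along any short initial segment of its curve cover an interval $[s-\delta,s]$.

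It remains to realize each nearby point $(\alpha',g)$ of the curve without changing $P_{X,Y}$. Extend $g$ to a matrix $G$ that fixes $\mathbf 1$, and put

$$(v'_1,\dots,v'_m)=(v_1,\dots,v_m)G,\qquad \mu'_y=\mathbb E[X\mid Y=y]-\sum_e\alpha'_{ye}v'_e.$$

With $\tilde x=(1,x)$, define

$$J_y=\mathbb E\Big[\frac{\tilde X\tilde X^\top}{\|\tilde X\|}\,\Big|\,Y=y\Big],\qquad \eta_{ye}=\alpha'_{ye}(1,\mu'_y+v'_e)-\alpha_{ye}(1,\mu_y+v_e).$$

We have $\sum_e\eta_{ye}=0$, and $J_y\succ0$ because $\Sigma_y\succ0$. Set

$$P(E'=e\mid x,y)=P(E=e\mid x,y)+\frac{\tilde x^\top J_y^{-1}\eta_{ye}}{\|\tilde x\|}.$$

These numbers sum to one. By overlap, they are positive when $(\alpha',g)$ is close to $(\alpha,I)$. They satisfy

$$\mathbb E\big[\mathbf 1\{E'=e\}\tilde X\mid Y=y\big]=\alpha'_{ye}(1,\mu'_y+v'_e).$$

Hence $E'$ has table $\alpha'$, and $\varepsilon'=X-\mu'_Y-v'_{E'}$ has mean zero given $(Y,E')$. Its residual covariance in class $y$ is $\Sigma_{y,\perp}-NG\,\Gamma(\alpha'_y)\,G^\top N^\top$. This does not depend on $y$, because $(\alpha',g)$ lies in the fiber. The explanation is regular because $g$ is invertible. □

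### A.4 Proof of Theorem 2

We use the following observation twice. If $z\ne w$ have unit sums and $\Gamma(z)=\Gamma(w)$, then $zz^\top-ww^\top=\operatorname{diag}(z-w)$. Comparing ranges shows that

$$\operatorname{span}(z,w)\text{ is a coordinate plane.} \tag{7}$$

**Lemma 11.** *Let $m\ge3$, $g\in GL(L)$ and $S\in\mathcal S$. Suppose that, for a Zariski-dense set of unit-sum vectors $z$, there is a unit-sum $z'$ with $g\Gamma(z')g^\top=\Gamma(z)+S$. Then $S=0$, and $g$ or $-g$ is a coordinate permutation.*

*Proof.* The map $\Gamma$ is finite-to-one, since $\Gamma(z)_{ee}=z_e-z_e^2$. The vectors $z'$ with a zero entry therefore account for a set of $z$ of dimension at most $q-1$. For the remaining $z$, formula (4) expresses $z'$ as a rational function $\phi(z)$. Thus $g\Gamma(\phi(z))g^\top=\Gamma(z)+S$ identically.

Each $\phi_e-\phi_e^2$ is then a polynomial of degree at most two. Polynomial rings are integrally closed, so $\phi_e$ is a polynomial, necessarily of degree at most one. Let $B:L\to L$ be the linear part of $\phi$. The quadratic terms of the identity give $(gBv)(gBv)^\top=vv^\top$ for all $v\in L$. Hence $gB=\pm I$. Change the sign of $g$ if necessary so that $gB=I$.

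The affine map $\phi^{-1}$ is now the restriction of an invertible matrix $G$ that has unit column sums and extends $g$. Taking $z'$ to be the $k$th coordinate vector gives $\Gamma(G_k)=-S$ for each column $G_k$. By (7), any two columns span a coordinate plane. Since $m\ge3$, each column spans the intersection of two distinct such planes. Each column is therefore a coordinate vector. So $G$ is a permutation and $S=0$. □

Suppose $(K-4)(m-2)\ge4$. By Lemmas 8–10, the fiber of the first $K-1$ rows is generically finite. For each of its points $(\alpha',g)$, put $S=g\Gamma(\alpha'_1)g^\top-\Gamma(\alpha_1)$. That point extends to the last row $z$ only if $g\Gamma(z')g^\top=\Gamma(z)+S$ for some $z'$.

By Lemma 11, a generic $z$ excludes every point except those with $S=0$ and $g=\pm G$ for a permutation $G$. For these, $\Gamma(G\alpha'_y)=\Gamma(\alpha_y)$ for all $y$. Since $\alpha_y$ has no zero entry, (7) gives $G\alpha'_y=\alpha_y$. The relation $N'=\pm NG$ on $L$ gives the claim about offsets. The set of tables where uniqueness fails is constructible and its generic slice is not dense, so it lies in a proper algebraic subset.

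The remaining case is $K=4$ and $m\ge12$. Section A.6 shows that the recovery procedure is correct for all real tables outside a proper algebraic set $Z$, whether or not they are positive. By Lemma 8, every real competitor of a generic table also lies outside $Z$. The procedure receives the same input from both, so they agree up to the stated symmetries. □

### A.5 Proof of Theorem 3

In this section and the next, class indices range over $[4]$. Regard $x_y$ as a linear form on $H$, and put $\ell_e=\sum_y\alpha_{ye}x_y$. By affine independence, each $t\in\mathbb R^m$ determines a unique linear map $\xi_t:H\to\mathbb R^q$ such that $\nu_e^\top\xi_t-t_e\ell_e$ does not depend on $e$.

Put $W_{yz}=\sum_et_e\alpha_{ye}\alpha_{ze}$. Since $\Gamma(\alpha_y)\mathbf 1=0$,

$$\Delta(x)\xi_t(x')=\sum_et_e\ell_e(x)\ell_e(x')\nu_e-\sum_{y,z}W_{yz}x_yx'_z\,b_y.$$

Antisymmetrizing gives

$$\mathcal B\xi_t=-\sum_{y<z}W_{yz}\,(x_y\wedge x_z)\,(b_y-b_z). \tag{8}$$

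Let $\mathcal T$ be the space of $t$ for which the six entries $W_{yz}$ with $y<z$ are equal. Its dimension is at least $m-5=q-4$. Because $\sum_zx_z=0$, equation (8) gives $\xi_t\in\ker\mathcal B$ for every $t\in\mathcal T$.

For generic tables the $\ell_e$ are pairwise independent, so $t\mapsto\xi_t$ is injective. Thus $\dim\ker\mathcal B\ge q-4$ generically. By semicontinuity of rank, this holds for every table.

For $\xi\in\ker\mathcal B$, put $u_j=\xi(h_{j4})$. Then $C_iu_j=C_ju_i$ for all $i,j\le3$. Hence $u_j=C_1^{-1}C_ju_1$, so $u_1$ determines $\xi$. The relation $C_2u_3=C_3u_2$ places $u_1$ in the kernel of the commutator. That kernel therefore has dimension at least $q-4$. □

### A.6 Proof of Theorem 4

Define spaces of functions of $w\in\mathbb R^4$ by

$$\mathcal Q=\Big\{\sum_{y<z}\gamma_{yz}w_yw_z:\ \sum_{y<z}\gamma_{yz}=0\Big\},\qquad \mathcal F_l=\sum_{k\ne l}\frac{\mathcal Q}{w_k-w_l}.$$

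Here $a_e$ denotes the first four entries of column $e$. By the definition of $\mathcal T$, we have $\mathcal T^\perp=\{(Q(a_e))_e:Q\in\mathcal Q\}$. We impose three conditions on the table.

- **(G1)** The six vectors $(\alpha_{ye}\alpha_{ze})_e$ with $y<z$ are linearly independent.
- **(G2)** The table has no zero entry, its first four rows are independent, each $a_e$ has distinct entries, and the ratios $\ell_e(h_{12})/\ell_e(h_{13})$ are distinct.
- **(G3)** For each $l$, no nonzero function in $\mathcal F_l$ vanishes at every $a_e$.

The first two conditions hold generically, since any $m-1$ columns can be chosen freely. For (G3), note that $\dim\mathcal Q=5$. Each of the three functions $w_i$ with $i\ne l$ lies in two of the summands of $\mathcal F_l$, because $w_i(w_k-w_l)\in\mathcal Q$ for $k\notin\{i,l\}$. These give three independent relations, so $\dim\mathcal F_l\le12$.

Evaluation at $m\ge12$ generic points is therefore injective on $\mathcal F_l$. Generic points can be rescaled by nonzero factors so that they sum to $\mathbf 1$. The functions are homogeneous, so injectivity survives the rescaling. Hence (G3) is generic as well.

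*The vectors $b_y$ solve (3).* Let $\xi\in\ker\mathcal B$, and define the linear forms $\xi_e=\nu_e^\top\xi$ and $\psi_y=b_y^\top\xi$. Then

$$\mathcal B\xi=\sum_e\omega_e\nu_e,\qquad \omega_e=\sum_y\alpha_{ye}\,x_y\wedge(\xi_e-\psi_y),\qquad \sum_e\omega_e=0.$$

Affine independence gives $\omega_e=0$ for all $e$. Hence

$$0=\ell_e\wedge\omega_e=\sum_{y<z}\alpha_{ye}\alpha_{ze}\;x_y\wedge x_z\wedge(\psi_y-\psi_z).$$

By (G1), each of the six three-forms vanishes. So $\psi_i-\psi_j$ is a combination of $x_i$ and $x_j$, both of which vanish at $h_{kl}$. This is (3).

*Every solution has the form $c_y=\lambda b_y+c_0$.* Write $c_y=\sum_e\beta_{ye}\nu_e$ with $\sum_e\beta_{ye}=1$. Applying (3) to $\xi_t$ gives

$$\sum_et_e(\beta_{ie}-\beta_{je})(\alpha_{ke}-\alpha_{le})=0\qquad\text{for all }t\in\mathcal T.$$

Thus there is $Q_{ij}\in\mathcal Q$ such that

$$\beta_{ie}-\beta_{je}=\frac{Q_{ij}(a_e)}{\alpha_{ke}-\alpha_{le}}\qquad\text{for all }e.$$

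Add these identities around the triangle $i,j,k$. The result is a function in $\mathcal F_l$ that vanishes at every column, so it is identically zero by (G3). Only one of its three terms can have a pole along $w_k=w_l$. Hence $w_k-w_l$ divides $Q_{ij}$.

Since $Q_{ij}$ has no square terms, the quotient involves only $w_i$ and $w_j$. Thus $\beta_i-\beta_j$ is a combination of $\alpha_i$ and $\alpha_j$. The unit row sums force $\beta_i-\beta_j=\lambda_{ij}(\alpha_i-\alpha_j)$. Adding around triangles again and using independence of the rows shows that all $\lambda_{ij}$ equal one number $\lambda$. It is nonzero because the $c_y$ are not all equal.

*Step 3 finds the scale.* By (G1), we can choose $t$ with $W_{12}=-\lambda$ and with the other five entries $W_{yz}$, $y<z$, equal to zero. By (8), $\zeta=\xi_t$ solves the system in step 3. Moreover,

$$(c_1-c_3)^\top\zeta(h_{24})=\lambda(W_{12}-W_{14}-W_{23}+W_{34})=-\lambda^2.$$

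Any other solution differs from this one by an element of $\ker\mathcal B$, which does not change the value, by (3). Hence $\hat b_y=\pm b_y+\text{const}$. Reflecting and translating the offsets preserves (2), so we may assume $\hat b_y=b_y$.

*Steps 4 and 5 finish the recovery.* Let $\tilde N$ be the invertible matrix with columns $(1,\nu_e)$. Comparing blocks gives $M(x)=\tilde N\operatorname{diag}(\ell_e(x))\tilde N^\top$. By (G2), $M(h_{12})M(h_{13})^{-1}$ has simple eigenvalues, and its eigenvectors are the columns of $\tilde N$. The barycentric coordinates of $b_1$ are $\alpha_1$. Since $N$ is injective on $L$, equation (2) determines $\Gamma(\alpha_y)$ for each of the $K$ classes, and (4) determines $\alpha_y$. □

### A.7 Proof of Theorem 5

Let $\Psi(\alpha',N')$ be the tuple of right-hand sides of (2), restricted to $N'\mathbf 1=0$. The proof of Theorem 2 used only (2). The real preimage of $\Psi(\alpha,N)$ is therefore the finite orbit $\mathcal O$ of $(\alpha,N)$ under permutations and sign.

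The differential of $\Psi$ is injective at $(\alpha,N)$. To see this, let $(\dot\alpha,\dot N)$ lie in its kernel, and let $P$ project onto $N(L)^\perp$. Then $P\dot ND_2N^\top=0$. The matrix $D_2N^\top$ has range $L$, so $\dot N=NA$ on $L$ for some endomorphism $A$ of $L$. Lemmas 9 and 10 give $\dot\alpha=0$ and $A=0$. Together with $\dot N\mathbf 1=0$, this gives $\dot N=0$.

Consequently, for some $c>0$,

$$\|\Psi(\alpha',N')-\Psi(\alpha,N)\|\ge c\operatorname{dist}\big((\alpha',N'),\mathcal O\big)$$

on a neighborhood of $\mathcal O$. On the rest of the compact feasible set, the left side is bounded away from zero and the distance is bounded. The inequality therefore holds throughout, with a smaller $c$.

The true parameter has objective value at most $2\epsilon$. The minimizer thus satisfies $\|\Psi(\hat\alpha,\hat N)-\Psi(\alpha,N)\|\le4\epsilon$ in the maximum operator norm, and the bound follows. □

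### A.8 Proof of Proposition 6

Put $z=\Sigma_y^{-1/2}(x-\theta_y)$ and $w_{ye}=\sqrt{\pi/2}\;\Sigma_y^{-1/2}(\nu_e-b_y)$. With the sign taken entrywise, define

$$P(E=e\mid x,y)=\alpha_{ye}\big(1+w_{ye}^\top\operatorname{sign}(z)\big).$$

These numbers sum to one because $\sum_e\alpha_{ye}w_{ye}=0$. When the smallest eigenvalue of $\Omega_0$ is large, $\|w_{ye}\|_1\le\frac12$, which gives positivity and overlap.

For a standard Gaussian vector, $\mathbb E\operatorname{sign}(z)=0$ and $\mathbb E[z\operatorname{sign}(z)^\top]=\sqrt{2/\pi}\,I$. The table is therefore $\alpha$, and

$$\mathbb E[X\mid Y=y,E=e]=(\theta_y-b_y)+\nu_e.$$

By the law of total covariance, the noise covariance is $\Omega_0$ in every class. Thus (1) holds. □
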